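\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bbR}{\mathbb{R}}

\title{A Short Proof of Strong Duality\\ for Maximum Spectral Measures of Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the largest value that a spectral risk measure of a loss can take when the loss depends on two factors with prescribed marginal distributions on Polish spaces. Ghossoub, Hall and Saunders showed that this value equals that of a dual problem of Kantorovich type. Their proof combines the Kantorovich duality, a minimax theorem, and an interchange theorem for normal integrands. We give a short proof that uses none of the three. The constraint of the dual problem is perturbed by a bounded continuous function, and a subgradient of the resulting value function is shown to be a coupling that closes the duality gap. The argument also proves that the maximum is attained, and needs slightly weaker assumptions.
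\end{abstract}

\section{Introduction}

A spectral risk measure (\citet{Acerbi}) evaluates a loss by averaging its quantiles, with more weight on the higher ones. The mean and Expected Shortfall (ES) are the basic examples. Suppose that the loss has the form $L(X,Y)$, and that a model is available for each of the risk factors $X$ and $Y$, but not for their dependence. A conservative assessment of risk is then the supremum of the risk measure over all couplings of the two models. \citet{GHS} call this the Maximum Spectral Measure (MSP). Their main theorem expresses it as the value of a minimization problem, whose variables are two Kantorovich potentials $\varphi,\psi$ and a function $\beta$ that assigns a loss threshold to each confidence level.

\subsection*{This Paper's Contribution}

We give a simpler proof of that theorem. The original proof passes from the dual problem to the primal problem in three stages, each resting on a substantial general result.\footnote{Our description of \citet{GHS}, and the numbering of its results, follow the arXiv version of October 2020. The theorem in question is Theorem 1 there.} The Kantorovich duality (\citet[Theorem 5.10]{Villani}) gives an optimal coupling for each $\beta$. A minimax theorem (\citet[Theorem 2.10.2]{Zalinescu}), which requires weak compactness of the set of couplings and semicontinuity of the objective on that set, removes the dependence of the coupling on $\beta$. The theory of normal integrands (\citet[Theorem 14.60]{RockafellarWets}) then evaluates the infimum over $\beta$.

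Our observation is that the first two stages are unnecessary if $\beta$ is never held fixed. We add a bounded continuous function $f$ to the dual constraint and minimize over $\beta$, $\varphi$ and $\psi$ together. The value is a finite convex function of $f$, so it has a subgradient at $f=0$. This subgradient is a coupling, and by construction it serves for every $\beta$ at once. The third stage is replaced by an explicit formula for the error made by a given $\beta$.

The resulting proof uses only the Hahn--Banach and Daniell--Stone theorems and elementary measure theory. It invokes no result on optimal transport and no topology on measures. Indeed, the Kantorovich duality for the losses considered here comes out as a special case.

\subsection*{Related Literature}

The closest work in method is \citet{BCKT}, who derive transport dualities by applying the Hahn--Banach, Dini and Daniell--Stone theorems to increasing convex functionals. The proof of Proposition~\ref{Subgradient} below is their argument (see their Theorem 2.1 and Proposition 3.1), written out for one particular functional. They reach semicontinuous payoffs by a further compactness argument, based on Prokhorov's theorem. We avoid that step because the loss is built into our functional. The use of subgradients of a perturbed value function to prove duality is classical (\citet{Rockafellar}), as is the link between the Hahn--Banach theorem and minimax theorems (e.g., \citet{Simons}). What this paper adds is the choice of functional that lets a single subgradient do all the work for the MSP.

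Lemma~\ref{InfLemma} below is also known in substance. It is the spectral version of the formula of \citet{RockafellarUryasev} for ES; see \citet{AcerbiSimonetti}, \citet[Section 4]{Pichler}, and \citet[Lemma 4]{GHS}. We include a direct proof, which needs no separate argument for unbounded losses or for the confidence level zero.

A different approach to the MSP is due to \citet{EMNP}, who show that it is a linear transport problem with one additional marginal; \citet{CMN} build a numerical study on this equivalence. It suggests a second route to the duality theorem: establish the equivalence, apply the multi-marginal duality of \citet{Kellerer}, and convert the additional potential into a threshold function $\beta$. That route places the main difficulty in the multi-marginal duality theorem, which is not needed here.

Section~\ref{Formulation} sets out the two optimization problems and the assumptions. Section~\ref{Duality} contains the proof, and Section~\ref{Conclusion} concludes.

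\section{Spectral Risk Measures and Problem Formulation}\label{Formulation}

\subsection{Notation and Standard Results}

Let $\mu$ and $\nu$ be Borel probability measures on Polish spaces $\cX$ and $\cY$, and let $\Pi(\mu,\nu)$ be the set of their couplings on $\cW:=\cX\times\cY$. Elements of $\cL^{1}$ spaces are real-valued Borel functions, $C_{b}(\cW)$ is the space of bounded continuous real functions on $\cW$, and $t_{+}:=\max(t,0)$. We write $(\varphi\oplus\psi)(x,y):=\varphi(x)+\psi(y)$.

For functions on $\cW$, the notation $f\preceq g$ means that $f(x,y)\leq g(x,y)$ for $\mu$-a.e.\ $x$ and $\nu$-a.e.\ $y$. As is usual in optimal transport, this is to say that $f\leq g$ on a product $\cX_{0}\times\cY_{0}$ with $\mu(\cX_{0})=\nu(\cY_{0})=1$. Such inequalities can be added and multiplied by nonnegative constants, and they hold $\pi$-a.s.\ for every $\pi\in\Pi(\mu,\nu)$.

We rely on two textbook theorems.
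\begin{itemize}
\item \textbf{Hahn--Banach} (\citet[Theorem III.5]{ReedSimon}). If $P$ is a real-valued convex function on a real vector space, then there is a linear functional $\ell$ with $P(0)+\ell(f)\leq P(f)$ for all $f$.\footnote{This also follows from the sublinear form of the theorem, applied to $f\mapsto\inf_{t>0}(P(tf)-P(0))/t$.}
\item \textbf{Daniell--Stone} (\citet[Theorem 4.5.2]{Dudley}). If $\ell$ is a positive linear functional on $C_{b}(\cW)$, and $\ell(f_{n})\to0$ whenever $f_{n}\downarrow0$ pointwise, then $\ell$ is integration against a finite Borel measure.
\end{itemize}
We also use Dini's theorem, the tightness of $\mu$ and $\nu$, and the fact that a bounded upper semicontinuous function on $\cW$ is the pointwise limit of a decreasing sequence in $C_{b}(\cW)$.

\subsection{Spectral Risk Measures}

Fix a spectral function $\sigma:[0,1)\to\bbR_{+}$ that is nondecreasing, right-continuous and bounded, with $\int_{0}^{1}\sigma(u)\,du=1$. Define finite measures $\gamma$ and $\Gamma$ on $[0,1)$ by
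\[
\gamma([0,u]):=\sigma(u),\qquad d\Gamma(u):=(1-u)\,d\gamma(u).
\]
Thus $\gamma$ has total mass $\|\sigma\|_{\infty}$, and it may have an atom at $0$. For a probability measure $\pi$ on $\cW$ and a loss $L\in\cL^{1}(\pi)$, the spectral risk measure is
\[
R_{\pi,\sigma}(L):=\int_{0}^{1}F^{\leftarrow}_{L,\pi}(v)\,\sigma(v)\,dv,
\qquad\text{where}\quad
F^{\leftarrow}_{L,\pi}(v):=\inf\{t\in\bbR:\pi(L\leq t)\geq v\}.
\]
The quantile function $F^{\leftarrow}_{L,\pi}$ is nondecreasing, and its law under Lebesgue measure on $(0,1)$ is the law of $L$ under $\pi$. In particular it is integrable, and $R_{\pi,\sigma}(L)$ is finite.

\subsection{The Maximum Spectral Measure and its Dual Problem}

Given a loss $L:\cW\to\bbR$ and $(\beta,\varphi,\psi)\in\cL^{1}(\gamma)\times\cL^{1}(\mu)\times\cL^{1}(\nu)$, put
\[
C^{\beta}(x,y):=\int (L(x,y)-\beta(u))_{+}\,d\gamma(u),
\qquad
J(\beta,\varphi,\psi):=\int\beta\,d\Gamma+\int\varphi\,d\mu+\int\psi\,d\nu.
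\]
All triples $(\beta,\varphi,\psi)$ below range over this product of $\cL^{1}$ spaces.

\begin{definition}[\citet{GHS}]
The MSP of $L$ and the value of its dual problem are, respectively,
\[
V_{\sigma}(\mu,\nu):=\sup_{\pi\in\Pi(\mu,\nu)}R_{\pi,\sigma}(L),
\qquad
D_{\sigma}(\mu,\nu):=\inf\big\{J(\beta,\varphi,\psi): C^{\beta}\preceq\varphi\oplus\psi\big\}.
\]
\end{definition}

\noindent We abbreviate these to $V$ and $D$. The following assumptions are in force from now on.
\begin{itemize}
\item[\textbf{H.1}] \textit{$L$ is upper semicontinuous.}
\item[\textbf{H.2}] \textit{$|L|\preceq h\oplus k$ for some $h\in\cL^{1}(\mu)$ and $k\in\cL^{1}(\nu)$.}
\end{itemize}
Assumptions A.1--A.4 of \citet{GHS} consist of H.1, the above conditions on $\sigma$, and bounds $a\oplus b\preceq L\preceq A\oplus B$ by integrable semicontinuous functions. They imply H.2, with $h=|a|+|A|$ and $k=|b|+|B|$. The semicontinuity of the bounds will play no role.

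\section{Duality for the MSP Problem}\label{Duality}

\subsection{Preliminary Results and Weak Duality}

For $\beta\in\cL^{1}(\gamma)$, the map $t\mapsto\int(t-\beta(u))_{+}\,d\gamma(u)$ is nondecreasing and Lipschitz. Its composition with $L$ is $C^{\beta}$, which is therefore upper semicontinuous. By H.2,
\begin{equation}\label{Envelope}
0\leq C^{\beta}\preceq A^{\beta}\oplus B^{\beta},
\qquad\text{where}\quad
A^{\beta}:=\|\sigma\|_{\infty}h+\int|\beta|\,d\gamma,\quad B^{\beta}:=\|\sigma\|_{\infty}k.
\end{equation}
Both $L$ and $C^{\beta}$ are thus integrable under every coupling.

\begin{lemma}\label{InfLemma}
For every $\pi\in\Pi(\mu,\nu)$,
\[
R_{\pi,\sigma}(L)=\inf_{\beta\in\cL^{1}(\gamma)}\left(\int\beta\,d\Gamma+\int C^{\beta}\,d\pi\right).
\]
\end{lemma}

\begin{proof}
Let $q:=F^{\leftarrow}_{L,\pi}$. By Fubini's theorem,
\[
R_{\pi,\sigma}(L)=\int\!\!\int_{u}^{1}q(v)\,dv\,d\gamma(u),
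\qquad
\int C^{\beta}\,d\pi=\int\!\!\int_{0}^{1}(q(v)-\beta(u))_{+}\,dv\,d\gamma(u).
\]
Since $\int\beta\,d\Gamma=\int\!\int_{u}^{1}\beta(u)\,dv\,d\gamma(u)$ and $s+(t-s)_{+}-t=(s-t)_{+}$, it follows that
\begin{multline}\label{Gap}
\int\beta\,d\Gamma+\int C^{\beta}\,d\pi-R_{\pi,\sigma}(L)\\
=\int\left[\int_{0}^{u}(q(v)-\beta(u))_{+}\,dv+\int_{u}^{1}(\beta(u)-q(v))_{+}\,dv\right]d\gamma(u),
\end{multline}
which is nonnegative. If $\beta$ is nondecreasing, replacing $\beta(u)$ by $\beta(v)$ can only increase the two inner integrands, so \eqref{Gap} is at most $\|\sigma\|_{\infty}\int_{0}^{1}|q-\beta|\,dv$. This bound tends to $0$ along the truncations $\beta_{n}:=\max(-n,\min(q,n))$, where $\beta_{n}(0):=-n$.
\end{proof}

\begin{proposition}[Weak Duality]\label{Weak}
$-\infty<V\leq D<\infty$.
\end{proposition}

\begin{proof}
Integrating $C^{\beta}\preceq\varphi\oplus\psi$ against $\pi\in\Pi(\mu,\nu)$ and using Lemma~\ref{InfLemma} gives $R_{\pi,\sigma}(L)\leq J(\beta,\varphi,\psi)$. Both problems are feasible, since $\mu\otimes\nu\in\Pi(\mu,\nu)$ and \eqref{Envelope} holds.
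\end{proof}

\subsection{An Auxiliary Optimization Problem}

For $f\in C_{b}(\cW)$, consider the perturbed dual problem
\[
P(f):=\inf\big\{J(\beta,\varphi,\psi): C^{\beta}+f\preceq\varphi\oplus\psi\big\},
\]
so that $P(0)=D$. The next result provides a subgradient of $P$ at $0$ that is a coupling.

\begin{proposition}\label{Subgradient}
There exists $\pi^{*}\in\Pi(\mu,\nu)$ such that $D+\int f\,d\pi^{*}\leq P(f)$ for all $f\in C_{b}(\cW)$.
\end{proposition}

\begin{proof}
Adding the constant $\|f\|_{\infty}$ to $\varphi$ shows that $|P(f)-D|\leq\|f\|_{\infty}$, so $P$ is real-valued. It is convex, because $J$ is linear and $C^{\beta}(x,y)$ is convex in $\beta$. By the Hahn--Banach theorem, there is a linear functional $\ell$ on $C_{b}(\cW)$ with $D+\ell\leq P$.

If $f\leq\varphi\oplus\psi$ with $\varphi\in\cL^{1}(\mu)$ and $\psi\in\cL^{1}(\nu)$, then adding $(0,\varphi,\psi)$ to a triple feasible for $P(0)$ gives a triple feasible for $P(f)$. Hence
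\begin{equation}\label{Dominated}
f\leq\varphi\oplus\psi\quad\Longrightarrow\quad
\ell(f)\leq P(f)-D\leq\int\varphi\,d\mu+\int\psi\,d\nu.
\end{equation}
Taking $\varphi=\psi=0$ shows that $\ell$ is positive. Now let $f_{n}\downarrow0$ in $C_{b}(\cW)$ and $\varepsilon>0$, and choose compact sets $K\subseteq\cX$ and $M\subseteq\cY$ with $\mu(K^{c}),\nu(M^{c})\leq\varepsilon$. By Dini's theorem on $K\times M$, for all large $n$ we have
\[
f_{n}\leq\varepsilon+\|f_{1}\|_{\infty}\,(\mathbf{1}_{K^{c}}\oplus\mathbf{1}_{M^{c}}),
\]
and so $0\leq\ell(f_{n})\leq\varepsilon(1+2\|f_{1}\|_{\infty})$ by \eqref{Dominated}. Thus $\ell(f_{n})\to0$, and the Daniell--Stone theorem represents $\ell$ by a finite Borel measure $\pi^{*}$. Finally, for bounded continuous $\varphi$ and $\psi$, applying \eqref{Dominated} to $\pm(\varphi\oplus\psi)$ gives $\int\varphi\oplus\psi\,d\pi^{*}=\int\varphi\,d\mu+\int\psi\,d\nu$. Therefore $\pi^{*}\in\Pi(\mu,\nu)$.
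\end{proof}

\subsection{Strong Duality}

It remains to test Proposition~\ref{Subgradient} on continuous approximations of $-C^{\beta}$.

\begin{theorem}[Strong Duality]\label{Strong}
Under H.1 and H.2, $V_{\sigma}(\mu,\nu)=D_{\sigma}(\mu,\nu)$, and the supremum defining $V_{\sigma}(\mu,\nu)$ is attained.
\end{theorem}

\begin{proof}
Let $\pi^{*}$ be as in Proposition~\ref{Subgradient}, and fix $\beta\in\cL^{1}(\gamma)$ and $n\in\mathbb{N}$. The function $\min(C^{\beta},2n)$ is bounded and upper semicontinuous, so there are $g_{m}\in C_{b}(\cW)$ with $g_{m}\downarrow\min(C^{\beta},2n)$. By \eqref{Envelope},
\[
C^{\beta}-g_{m}\leq(C^{\beta}-2n)_{+}\preceq(A^{\beta}-n)_{+}\oplus(B^{\beta}-n)_{+}.
\]
This exhibits a feasible triple for $P(-g_{m})$, and hence
\[
D-\int g_{m}\,d\pi^{*}\leq P(-g_{m})\leq\int\beta\,d\Gamma+\int(A^{\beta}-n)_{+}\,d\mu+\int(B^{\beta}-n)_{+}\,d\nu.
\]
Let $m\to\infty$ and then $n\to\infty$. By dominated convergence,
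\[
D\leq\int\beta\,d\Gamma+\int C^{\beta}\,d\pi^{*}.
\]
As $\pi^{*}$ does not depend on $\beta$, Lemma~\ref{InfLemma} and Proposition~\ref{Weak} give $D\leq R_{\pi^{*},\sigma}(L)\leq V\leq D$.
\end{proof}

\begin{remark}
Let $\sigma\equiv1$. Then $\gamma=\Gamma=\delta_{0}$ and $\beta(0)+C^{\beta}\geq L$, so a dual feasible triple satisfies $L\preceq(\varphi+\beta(0))\oplus\psi$. The infimum below therefore lies between $V$ and $D$, and Theorem~\ref{Strong} yields the Kantorovich duality
\[
\max_{\pi\in\Pi(\mu,\nu)}\int L\,d\pi=\inf_{L\preceq\varphi\oplus\psi}\left(\int\varphi\,d\mu+\int\psi\,d\nu\right).
\]
\end{remark}

\begin{remark}
The same proof applies to any finite number $d$ of risk factors. One uses sums of $d$ potentials throughout, a product of $d$ compact sets in Proposition~\ref{Subgradient}, and the truncation level $dn$ in place of $2n$ in Theorem~\ref{Strong}.
\end{remark}

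\section{Conclusions and Future Directions}\label{Conclusion}

Strong duality for the MSP and the existence of a worst-case coupling both follow from one subgradient of the perturbed dual problem, together with the identity \eqref{Gap}. Two questions lie outside the theorem proved here.
\begin{itemize}
\item Like the original theorem, Theorem~\ref{Strong} does not assert that the dual infimum is attained, and in general it is not. If $\sigma\equiv1$, $L(x,y)=x$ and $\mu$ is standard normal, every feasible triple has $J\geq\int\max(x,\beta(0))\,d\mu>0=V$. Conditions for attainment must therefore go beyond H.1 and H.2.
\item The boundedness of $\sigma$ enters through the finiteness of $\gamma$, in \eqref{Envelope} and in Lemma~\ref{InfLemma}. It would be useful to know which integrability conditions on $L$ allow the argument to cover unbounded spectral functions.
\end{itemize}

\end{document}
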